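\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\cl}{\operatorname{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Functional Repair Without a Coordinator:\\
Universal Fixed Rules That Approach the Cut-Set Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed storage is studied in the setting where a failed server is replaced by a fixed deterministic function of the contents of its helpers. There is no coordinator, clock, or randomness, the helpers are not changed, and the file must survive every sequence of repairs with zero error. It is shown that, for any finite set of servers with given relative sizes, a single code approaches the cut-set bound as the file grows, simultaneously for all families of helper sets and all data collectors. The code also tolerates outdated contents, provided that the number of versions that coexist is bounded in advance. In particular, fixed rules approach the entire storage--bandwidth tradeoff of regenerating codes under adversarial choice of helpers. The main ingredient is a finite-state labeling of circuits of bounded width that confines generic linear network coding to finitely many coding vectors. Fixed linear rules, in contrast, are shown to be no better than exact repair. Finally, when each server of an undirected graph is repaired from all of its neighbors, the cut-set bound is attained within a number of bits per server that does not grow with the file.
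\end{abstract}

\section{Introduction}

This paper asks how much data a set of servers can keep forever if every repair follows a local rule that is fixed in advance.

\emph{Exact repair.}
In the locally recoverable storage problem of Mazumdar \cite{Maz} and of Shanmugam and Dimakis \cite{SD}, each server of a directed graph is restored exactly from its in-neighbors. Arbabjolfaei and Kim \cite{AK} proved that the optimal rate region of this problem is complementary to the capacity region of index coding, and related both to guessing games on graphs. Their description of the regions is multiletter. The natural single-letter candidate, the cut-set bound, fails already for the pentagon, which stores $5/2$ units rather than $3$ (see, e.g., \cite{DGGW}). Exact repair also falls short of the cut-set bound for regenerating codes \cite{Tian}.

\emph{Functional repair.}
If the new content only has to preserve the file, storage becomes a multicast problem and the cut-set bound is tight. This was shown by Dimakis, Godfrey, Wu, Wainwright, and Ramchandran \cite{DGWWR}; see \cite{AW} for restricted helper sets. The known codes, however, need more than fixed local rules. Random coding \cite{Ho} over a fixed field eventually loses the file. The decentralized zero-error codes of \cite{HJVX} have an overhead that grows with the network, which here grows with every repair. The deterministic codes of Wu \cite{Wu}, of Hu, Lee, and Shum \cite{HLS}, and of Gao and Shum \cite{GS1,GS2} last forever, but they choose each repair from the state of the system or from the failure history; see also \cite{Hol}. The survey \cite{Survey} names this continual updating of the repair and decoding rules among the drawbacks that motivate exact repair.

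\emph{Fixed rules.}
Storing coding vectors in a header \cite{CWJ} does not remove the difficulty. A newcomer sees only a few headers and remembers nothing of its predecessor. Elsewhere, any number of repairs may have taken place, or a very old content may still be stored. The new content must be in general position with respect to all of these, although only finitely many contents are available.

We show that fixed rules nevertheless lose nothing in rate. Theorem~\ref{thm:main} gives a code that does not depend on the topology and approaches the cut-set bound of whichever helper sets happen to be used. It remains correct when helpers supply outdated contents, as long as the number of coexisting versions has a known bound. This determines the optimal rate region of every finite repair system (Theorem~\ref{thm:region}), including regenerating codes and the functional versions of the storage and index coding problems in \cite{AK}. We then show that fixed linear rules reduce to exact repair (Theorem~\ref{thm:linear}), and that on undirected graphs the overhead can be kept constant (Theorem~\ref{thm:undirected}). These results are asymptotic in the file size, and they concern erased rather than corrupted contents.

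Our choice of coding vectors follows the generic codes of Li, Yeung, and Cai \cite{LYC}, with an invariant in the spirit of \cite{Wu}. The new step is to keep the set of coding vectors finite. The file is divided into stripes. On most stripes a newcomer stores a generic combination of what it receives, and on a small fraction it stores everything, which erases the dependence on past combinations. Finite labels rotate this fraction so that no stripe can drift forever. The nested labels recall the bounded time-stamps of Israeli and Li \cite{IL} and the asynchronous automata of Zielonka \cite{Zie}, which we use directly in the undirected case.

Sections~\ref{sec:prelim} and~\ref{sec:def} fix the notation and define the problems. Section~\ref{sec:code} constructs the code, Section~\ref{sec:regions} derives its consequences, and Section~\ref{sec:concl} states what remains open. The longer proofs are in the appendices.

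\section{Mathematical Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, $x(A)=(x_i : i\in A)$, and $\lambda(S)=\sum_{j\in S}\lambda_j$.

\subsection{Rules and Cuts}

A \emph{rule} is a pair $(j,A)$ with $j\in[n]$ and $A\subseteq[n]\setminus\{j\}$. For a set $\Hc$ of rules, $\cl_{\Hc}(S)$ is the smallest superset of $S$ that contains $j$ whenever it contains $A$ for some $(j,A)\in\Hc$.

\begin{definition}
For $D\subseteq[n]$, a set $S\subseteq[n]$ is an \emph{$(\Hc,D)$-cut} if $D\subseteq\cl_{\Hc}(S)$.
\end{definition}

\subsection{Circuits}

A \emph{circuit} is a finite directed acyclic graph whose nodes are \emph{sources} and \emph{gates}. Sources have no inputs, and each gate reads an ordered list of at most $n$ inputs. One node is the \emph{output}, and every node has a path to it. A node is counted among its own ancestors.

Order the gates topologically. A gate is \emph{live} at time $s$ if it is the $s$-th gate, or if it is earlier and is read by a gate after the $s$-th.

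\begin{definition}
The \emph{width} of a circuit is the smallest $w$ such that, in some topological order, at most $w$ gates are live at each time.
\end{definition}

\subsection{Expressions}

\begin{lemma}
\label{lem:expr}
Suppose that objects are produced one after another by applying operations to initial objects and to earlier results. If at most $M$ distinct objects are produced, then each is given by an expression of depth at most $M$ in the initial objects.
\end{lemma}

\begin{IEEEproof}
By induction, the $i$-th distinct object to appear has an expression of depth at most $i$.
\end{IEEEproof}

The number of such expressions is bounded in terms of $M$, the number of initial objects, and the number and arity of the operations.

\section{Problem Definitions}
\label{sec:def}

\subsection{Distributed Storage with Fixed Rules}

A \emph{repair system} $(\Hc,\Dc)$ on $n$ servers consists of a set $\Hc$ of rules and a family $\Dc$ of subsets of $[n]$. The rule $(j,A)$ allows server $j$ to be repaired from the helpers in $A$, and a data collector may read any $D\in\Dc$.

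A $(t_1,\ldots,t_n,r)$ code, with $r\ge1$, consists of
\begin{itemize}
\item an encoder that maps a file in $\{0,1\}^r$ to initial contents $x_j\in\{0,1\}^{t_j}$, $j\in[n]$,
\item a repair function $f_{j,A}:\prod_{i\in A}\{0,1\}^{t_i}\to\{0,1\}^{t_j}$ for each rule, and
\item a decoder $\delta_D:\prod_{j\in D}\{0,1\}^{t_j}\to\{0,1\}^r$ for each $D$.
\end{itemize}
A \emph{repair} replaces $x_j$ by $f_{j,A}(x(A))$. The code \emph{solves} $(\Hc,\Dc)$ if, for every file and after every finite sequence of repairs with rules in $\Hc$, the value $\delta_D(x(D))$ is the file for all $D\in\Dc$. The code is \emph{exact} if these repairs never change the initial contents. It is \emph{linear} if all of its maps are linear over $\F_2$.

The \emph{optimal rate region} $\mathscr{R}$ is the closure of the set of tuples $(R'_1,\ldots,R'_n)$ such that some code solving the system has $t_j/r\le R'_j$ for all $j$.

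To allow outdated contents, consider circuits whose sources are initial contents and whose gates are repairs with rules in $\Hc$. A gate with rule $(j,A)$ belongs to server $j$ and reads one node belonging to each $i\in A$. The code solves $(\Hc,\Dc)$ \emph{with width $w$} if $\delta_D$, $D\in\Dc$, returns the file whenever each $x_j$, $j\in D$, is the output of such a circuit of width at most $w$ that ends at server $j$. These circuits need not come from a common history.

\begin{remark}
\label{rem:width}
In an ordinary sequence of repairs, the ancestors of any content form a circuit of width at most $n$, since distinct live gates occupy distinct servers. Hence solving with width $n$ implies solving. A larger $w$ accounts for simultaneous repairs and for copies held in buffers.
\end{remark}

\subsection{Regenerating Codes}

An $(n_0,k_0,d)$ regenerating code, $k_0\le d<n_0$, has $n_0$ nodes, any $k_0$ of which determine the file. A node $j$ can be repaired from any set $H$ of $d$ other nodes. To express this as a repair system, add a \emph{link} server $(i,j,H)$ for each $i\in H$. This link is computed from node $i$, and node $j$ is computed from the $d$ links $(i,j,H)$, $i\in H$. The rate $\alpha$ of the nodes is the normalized storage, and the rate $\beta$ of the links is the normalized bandwidth per helper.

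\subsection{Storage and Index Coding on Graphs}

A directed graph $G$ with in-neighborhoods $A_j$ defines the system with rules $(j,A_j)$ and $\Dc=\{[n]\}$. Its exact codes are the storage codes of \cite{AK}.

Index coding can be relaxed in the same way. The initial contents $x^n$ are now arbitrary, and an $r$-bit index $y=\phi(x^n)$ is broadcast once. A repair replaces $x_j$ by a fixed function $\psi_j(y,x(A_j))$. In a \emph{functional index code}, the index and the current contents determine the initial contents after any sequence of repairs. Ordinary index codes are those for which every repair returns the initial $x_j$. The capacity region is the closure of the set of nonnegative tuples with $R_j\le t_j/r$, $j\in[n]$, for some functional index code.

\section{Universal Codes via Finite Labels}
\label{sec:code}

Fix nonnegative integers $\lambda_1,\ldots,\lambda_n$ and a positive integer $k$. Let $\F$ be the algebraic closure of $\F_2$, and let $\Lc$ be the set of subspaces of $\F^k$.

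\subsection{Generic Subspaces}

A \emph{tag} is a set of rules. It records the rules used in the history of a content. An \emph{operation} $o$ for server $j$ consists of a rule $(j,A)$ and tags $\Hc_i$, $i\in A$. Its \emph{output tag} is $\{(j,A)\}\cup\bigcup_i\Hc_i$. There are finitely many operations.

Given $y_j\in\Lc$ and maps $p_o:\Lc^A\to\Lc$, define \emph{good} subspaces inductively. A subspace that contains $y_j$ is $(j,\emptyset)$-good. If $o$ is as above with output tag $\Hc'$, and each $z_i$ is $(i,\Hc_i)$-good, then a subspace that contains $p_o(z)$ is $(j,\Hc')$-good.

\begin{proposition}
\label{prop:generic}
The $y_j$ and $p_o$ can be chosen so that
\begin{enumerate}
\item $\dim y_j\le\lambda_j$, and every operation $o$ for server $j$ satisfies $\dim p_o(z)\le\lambda_j$ and $p_o(z)\subseteq\sum_i z_i$;
\item if every $(\Hc,D)$-cut $S$ has $\lambda(S)\ge k$, and each $z_j$, $j\in D$, is $(j,\Hc_j)$-good for some $\Hc_j\subseteq\Hc$, then $\sum_{j\in D}z_j=\F^k$.
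\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We build a list of subspaces, each marked with a server and a tag. Given a finite list, a server $j$, and $W\in\Lc$, there is a subspace $y\subseteq W$ of dimension at most $\lambda_j$ such that
\begin{equation}
\label{eq:generic}
\dim(U+y)=\min\{\dim U+\lambda_j,\ \dim(U+W)\}
\end{equation}
for every sum $U$ of listed subspaces. Indeed, the vectors spanning $y$ can be chosen one at a time, since $W$ is not a finite union of proper subspaces.

First append $y_1,\ldots,y_n$ in this way, with $W=\F^k$ and empty tags. Then enumerate the countably many pairs $(o,z)$. At each step, take the first untreated pair for which every $z_i$ contains a listed subspace marked $(i,\Hc_i)$. Choose $p_o(z)=y$ as in \eqref{eq:generic} with $W=\sum_i z_i$, and append it with the server and output tag of $o$. Every pair with good arguments is eventually treated. For the other pairs, put $p_o(z)=0$.

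Fix $\Hc$ and $D$ as in the second assertion. For $J\subseteq[n]$, let $\kappa(J)$ be the least $\lambda(S)$ such that $S\cup J$ is an $(\Hc,D)$-cut. We claim that every finite family of listed subspaces with tags contained in $\Hc$ satisfies
\begin{equation}
\label{eq:inv}
\dim U+\kappa(J)\ge k,
\end{equation}
where $U$ is its sum and $J$ is its set of servers.

This holds for the empty family. Suppose that it holds before $y$ is appended for server $j$, and adjoin $y$ to an earlier family $(U,J)$. Put $J'=J\cup\{j\}$. Since $\kappa(J)\le\kappa(J')+\lambda_j$, the first term in \eqref{eq:generic} is at least $k-\kappa(J')$. If $y=y_j$, the second term equals $k$. Otherwise $y$ was made by a rule $(j,A)\in\Hc$, and $U+W$ contains an earlier family with tags in $\Hc$ and servers $J\cup A$. Thus
\[
\dim(U+W)\ge k-\kappa(J\cup A)\ge k-\kappa(J').
\]
This proves \eqref{eq:inv}, and the assertion follows from $\kappa(D)=0$.
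\end{IEEEproof}

\subsection{Controllers}

Iterating the maps $p_o$ can produce infinitely many subspaces. We prevent this by enlarging a few of them.

Fix a positive integer $N$, put $N_\nu=2^{\nu+1}N$, and let
\[
\Omega=\prod_{\ell\ge1}\prod_{\nu\ge0}[N_\nu].
\]
The elements of $\Omega$ are called \emph{stripes}. A \emph{value} is a function $z:\Omega\to\Lc$. For $\Theta\subseteq\Omega$, let $o^\Theta$ act on values $z_i$, $i\in A$, by
\[
o^\Theta(z)(\omega)=
\begin{cases}
\sum_i z_i(\omega), & \omega\in\Theta,\\
p_o\bigl((z_i(\omega))_{i\in A}\bigr), & \omega\notin\Theta.
\end{cases}
\]

Consider circuits whose sources carry values and whose gates carry operations. A \emph{controller} assigns a \emph{state} to each node. The state of a source is its value, marked as a source. The state of a gate $e$ is a function of its operation $o$, the states of its inputs, and a \emph{background} set $\Theta\subseteq\Omega$. This state specifies a set $\Gamma(e)\subseteq\Omega$ and the value $z(e)$, which is the result of applying $o^{\Theta\cup\Gamma(e)}$ to the values of the inputs.

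For a set $B$ of states, let $\Delta_B(e)$ be the set of nodes that have a path to $e$ on which no node, including the endpoints, has its state in $B$. We say that $B$ \emph{covers} $e$ if $\Delta_B(e)$ contains no source.

\begin{definition}
A node $e$ is \emph{$M$-tame}, for a nondecreasing function $M$, if for every finite $B$ that covers $e$, the nodes of $\Delta_B(e)$ have at most $M(|B|)$ distinct states.
\end{definition}

The following proposition is proved in Appendices~\ref{app:constr} and~\ref{app:tame}.

\begin{proposition}
\label{prop:control}
For every $w\ge0$ there are a controller $C_w$ and a nondecreasing function $M_w$ with the following properties.
\begin{enumerate}
\item[(a)] In every circuit, even if the background varies between gates, $\Gamma(e)$ is a union of sets $\{\omega:\omega_{\ell,\nu}=a\}$. There is at most one such set for each $(\ell,\nu)$, and only for $\ell\le w$ and $\nu\le m$, where $m$ is the number of distinct values at the ancestors of $e$.
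\item[(b)] For every fixed background, the output of every circuit of width at most $w$ is $M_w$-tame.
\end{enumerate}
\end{proposition}

\subsection{The Code}

We can now prove the main result. Note that the code is chosen before $\Hc$ and $D$.

\begin{theorem}
\label{thm:main}
Let $\lambda_1,\ldots,\lambda_n\ge0$, $k\ge1$, and $w\ge n$ be integers, and let $\epsilon>0$. For infinitely many $r$, there is a $(t_1,\ldots,t_n,r)$ code with
\[
\frac{t_j}{r}\le\frac{\lambda_j}{k}+\epsilon,\quad j\in[n],
\]
that solves $(\Hc,\{D\})$ with width $w$ for all $\Hc$ and $D$ such that every $(\Hc,D)$-cut $S$ has $\lambda(S)\ge k$.
\end{theorem}

\begin{IEEEproof}
Take $N\ge2w/\epsilon$, and run $C_w$ with empty background. The initial content of server $j$ has the empty tag and the constant value $\omega\mapsto y_j$. The operation at a repair is given by its rule and the tags of its helpers, and the result receives the output tag.

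The at most $n$ source states cover the output of every circuit. By Proposition~\ref{prop:control}(b), a circuit of width at most $w$ has at most $M_w(n)$ distinct gate states. By Lemma~\ref{lem:expr}, the states of all these circuits lie in one finite set.

By Proposition~\ref{prop:control}(a), the sets $\Gamma(e)$ and the values then depend on only finitely many coordinates of $\Omega$. Discard the other coordinates. Each $\Gamma(e)$ contains at most a fraction $w\sum_\nu 1/N_\nu=w/N$ of the stripes. Only finitely many subspaces occur, so they all have bases over one finite field $\F_{2^{m_0}}$. Fix such bases.

Let $m$ be a multiple of $m_0$. The file consists of one vector $u_\omega\in\F_{2^m}^k$ for each stripe, so $r=km|\Omega|$. A server with value $z$ stores its tag, its state, and, for each $\omega$, the inner products of $u_\omega$ with the basis of $z(\omega)$. After padding, this takes
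\[
t_j\le m|\Omega|(\lambda_j+kw/N)+c
\]
bits, where $c$ does not depend on $m$. The stated bound holds for large $m$.

A newcomer computes its tag and state from those of its helpers. Each of its subspaces lies in the sum of theirs, so it can also compute its inner products. On arguments that never arise, the repair functions are defined arbitrarily.

By induction, the subspace of server $j$ on every stripe is good for $j$ and its tag. If only rules in $\Hc$ are used, Proposition~\ref{prop:generic} shows that the subspaces of the servers in $D$ span $\F^k$. The decoder reads these subspaces from the states and solves for every $u_\omega$.
\end{IEEEproof}

\section{Rate Regions and Relationships}
\label{sec:regions}

\subsection{Fixed Rules Versus the Cut-Set Bound}

\begin{theorem}
\label{thm:region}
The optimal rate region of a repair system $(\Hc,\Dc)$ is the set of nonnegative tuples such that
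\[
\sum_{j\in S}R'_j\ge1
\]
for every $D\in\Dc$ and every $(\Hc,D)$-cut $S$. The region is the same if the code must solve the system with any given width $w\ge n$.
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} Rational tuples are dense in this set. Write such a tuple as $R'_j=\lambda_j/k$, and apply Theorem~\ref{thm:main} and Remark~\ref{rem:width}.

\emph{Converse.} Repair the servers of $\cl_{\Hc}(S)\setminus S$ in the order in which they enter the closure. Afterwards $x(D)$ is a function of the initial $x(S)$. Hence $r\le\sum_{j\in S}t_j$.
\end{IEEEproof}

\begin{corollary}
\label{cor:regen}
For $k_0\le d<n_0$, regenerating codes with fixed rules approach every nonnegative pair $(\alpha,\beta)$ that satisfies the cut-set bound of \cite{DGWWR},
\[
\sum_{s=0}^{k_0-1}\min\{\alpha,(d-s)\beta\}\ge1.
\]
\end{corollary}

\begin{IEEEproof}
Let $S$ be a cut, and consider the first $k_0$ nodes to enter its closure. A node that is preceded by $s$ others either belongs to $S$ or is computed from $d$ links, at least $d-s$ of which belong to $S$. Distinct nodes use distinct links. Hence the total rate of $S$ is at least the displayed sum.
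\end{IEEEproof}

\begin{remark}
For $\Dc=\{[n]\}$ and servers of equal size, the supremum of the file size per unit of server size is the rank of the \emph{spanoid} $\Hc$ of Dvir, Gopi, Gu, and Wigderson \cite{DGGW}. By their Theorem~1.10, this ratio can be $\tilde\Omega(\sqrt n)$ when every server has $\Omega(n)$ disjoint helper sets of size three. The exact codes that they list for this regime have polylogarithmic dimension.
\end{remark}

\subsection{Index Coding Versus Distributed Storage}

The cuts of a directed graph are its feedback vertex sets. The region complementary to that of Theorem~\ref{thm:region} is therefore the acyclic subgraph bound for index coding \cite{BBJK}. The covering argument of \cite{Alon,Maz} shows that the complementarity of \cite{AK} carries over.

\begin{corollary}
The capacity region of functional index coding on $G$ is the set of nonnegative tuples with $\sum_{j\in S}R_j\le1$ for every $S$ that induces an acyclic subgraph.
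\end{corollary}

\begin{IEEEproof}
After an acyclic set $S$ is repaired in topological order, all contents are functions of the index and of the initial contents outside $S$. Hence $r\ge\sum_{j\in S}t_j$.

Conversely, let the $\lambda_j$ be positive integers and let $k$ be the least weight of a feedback vertex set. The largest weight of an acyclic set is $a=\lambda([n])-k$, and it suffices to approach the rates $\lambda_j/a$. If $k=0$, broadcast everything. Otherwise take a code from Theorem~\ref{thm:main} with file size $r'$, padded so that $|t_j/r'-\lambda_j/k|\le\epsilon$. Put $t=\sum_j t_j$.

Some $t2^{t-r'}$ translates of the set of initial codewords cover $\{0,1\}^t$, because random translates miss at most $2^te^{-t}<1$ points on average. Let the index name a shift $v$ for which $x^n\oplus v$ is an initial codeword, and repair by
\[
x_j\leftarrow f_{j,A_j}\bigl(x(A_j)\oplus v(A_j)\bigr)\oplus v_j.
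\]
The storage decoder recovers that codeword, and hence the initial $x^n$. The index has at most $t-r'+\log_2t+1$ bits. Let $r'\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

\subsection{Linear Rules Versus Exact Repair}

The code of Theorem~\ref{thm:main} is linear only when the tags and states are held fixed. Some nonlinearity is necessary for any gain over exact repair.

\begin{theorem}
\label{thm:linear}
If a linear $(t_1,\ldots,t_n,r)$ code solves $(\Hc,\Dc)$, then so does an exact linear code with the same parameters.
\end{theorem}

\begin{IEEEproof}
Let $X$ be the span of all reachable tuples of contents, and let $T_\rho$ be the linear map that performs the repair $\rho\in\Hc$. Then $T_\rho X\subseteq X$, and on $X$ each decoder gives the same result before and after $T_\rho$.

Let $V_j$ be spanned by the vectors $T_\rho x-x$, where $x\in X$ and $\rho\in\Hc$ repairs server $j$. This subspace lies in $X$, is supported on server $j$, and is annihilated by the decoders. If $\rho=(j,A)$, $i\in A$, and $v\in V_i$, then $f_\rho(v(A))=T_\rho v-v\in V_j$. Therefore the repair functions and decoders remain well defined when each server $j$ stores its content modulo $V_j$. The resulting code is exact, since $f_\rho(x(A))-x_j\in V_j$ for all $x\in X$.
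\end{IEEEproof}

In particular, linear codes do not achieve the region of Theorem~\ref{thm:region} for the pentagon or, by \cite{Tian}, for the $(4,3,3)$ regenerating system.

\subsection{Undirected Graphs}

On an undirected graph, the cuts are the vertex covers, and the loss $\epsilon$ can be replaced by a constant number of bits. The proof is in Appendix~\ref{app:undirected}.

\begin{theorem}
\label{thm:undirected}
Let $G$ be undirected, let the $\lambda_j$ be nonnegative integers, and suppose that every vertex cover has weight at least the integer $k\ge1$. There are constants $c$ and $m_0$ such that, for every positive multiple $m$ of $m_0$, the system of $G$ is solved by a code with $r=km$ and $t_j\le\lambda_jm+c$.
\end{theorem}

This theorem concerns ordinary sequences of repairs, without outdated contents.

\section{Concluding Remarks}
\label{sec:concl}

In terms of rate, functional repair needs neither coordination nor knowledge of the topology, and its rules never have to be updated. Three questions remain. First, the number of states given by our proof grows extremely fast with $n$ and $w$, and we do not know whether labels of polynomial length suffice. Second, we do not know whether the constant overhead of Theorem~\ref{thm:undirected} is possible for general systems. Third, our code depends on $w$, and it is open whether one code can approach the cut-set bound for all widths at once.

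\appendices

\section{Construction of the Controllers}
\label{app:constr}

We use induction on $w$. In $C_0$, the state of a gate is its value and $\Gamma(e)=\emptyset$. A circuit of width $0$ has no gates, so we can take $M_0=0$.

Let $w\ge1$. The controller $C_w$ runs $C_{w-1}$ until tameness fails and then restarts it. We first describe the resulting labeling of a whole circuit of width at most $w$, and then show that it can be computed locally.

\subsection{Clocks and Generations}

A \emph{clock state} is a sequence $\sigma=(\pi_\nu,Q_\nu)_{\nu\ge0}$. Here $\pi_\nu$ is an integer modulo $3(N_\nu+1)$, called the position of counter $\nu$, and $Q_\nu$ is a set of values. Initially $\pi_\nu=0$ and $Q_\nu=\emptyset$.

To \emph{update} $\sigma$ with a finite set $K$ of values, do the following for every $\nu$. If $|Q_\nu\cup K|\ge\nu$, advance $\pi_\nu$ by one and empty $Q_\nu$. Otherwise replace $Q_\nu$ by $Q_\nu\cup K$. The clock selects the stripes
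\[
\Gamma(\sigma)=\bigcup_{\nu\ge0}\{\omega:\omega_{w,\nu}=\lfloor\pi_\nu/3\rfloor\},
\]
where $\pi_\nu$ is taken to be its least nonnegative representative. A counter at position $0$ selects nothing.

Each gate $e$ has a \emph{generation} $g(e)\ge0$ and may be \emph{flagged}. If $e$ reads no gate, then $g(e)=0$. Otherwise $g(e)$ is the maximum, over its gate inputs $u$, of $g(u)+1$ for flagged $u$ and $g(u)$ for unflagged $u$. Thus generations do not decrease along paths, and every gate of generation $g\ge1$ has a flagged ancestor of generation $g-1$.

An input $u$ of $e$ is \emph{external} if it is a source or if $g(u)=0<g(e)$. For $g\ge1$, let $K_g$ be the set of values of the external inputs of generation $g$. Put $K_{-1}=K_0=\emptyset$. Let $\sigma_0$ be the initial clock state, and obtain $\sigma_{g+1}$ by updating $\sigma_g$ with $K_{g-1}$.

Within generation $g$, run $C_{w-1}$ with background $\Theta\cup\Gamma(\sigma_g)$, regarding every input from outside the generation as a source with the same value. This defines the \emph{inner circuit} that ends at $e$, the \emph{inner state} of $e$, and its value. The gate is flagged if it is not $M_{w-1}$-tame in its inner circuit. The set $\Gamma(e)$ is the union of $\Gamma(\sigma_g)$ and the set chosen by $C_{w-1}$.

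These definitions are applied for $g=0,1,\ldots$ in turn, and in topological order within a generation. Let $h$ be the generation of the output.

\begin{lemma}
\label{lem:struct}
In a circuit of width at most $w$, the following hold for $g\ge1$.
\begin{enumerate}
\item[(i)] Each input of a gate of generation $g$ is external or has generation $g-1$ or $g$.
\item[(ii)] Each gate of generation $g$ is an ancestor of every flagged gate of generation $g+1$, and hence of every gate of generation at least $g+2$.
\item[(iii)] If $g<h$, generation $g$ contains sets $L$ and $E$ with $|L|=w$ such that each input of a gate in $E$ is external or lies in $L\cup E$, and each gate of generation $g$ that is read by generation $g+1$ lies in $L\cup E$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix an order with at most $w$ live gates at each time. Let $f$ be flagged. By property (b) of $C_{w-1}$, its inner circuit has width at least $w$. Hence, at some time $s(f)$, there are $w$ live gates in this inner circuit. They must be all the live gates of the whole circuit. Every gate has a path to the output, so every gate computed by time $s(f)$ is an ancestor of a live gate, and thus of $f$. In particular, all later generations come after $s(f)$.

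Let $u$ be a gate with $1\le g(u)<g(f)$, and let $f'$ be a flagged ancestor of $u$ of generation $g(u)-1$. The gate at time $s(f)$ has generation $g(f)$, so $s(f')<s(f)$. The gate at time $s(f')$ has a path to $u$. If $u$ came after $s(f)$, this path would contain a gate live at $s(f)$ of generation less than $g(f)$, which is impossible. So $u$ is computed by time $s(f)$. It is not live at that time, and hence it is never read afterwards. This proves (i) and (ii).

For (iii), choose a flagged $f$ of generation $g$. Let $L$ be the set of gates live at $s(f)$, and let $E$ be the set of gates of generation $g$ after $s(f)$.
\end{IEEEproof}

\subsection{Local Computation}

The state of a gate $e$ of generation $g$ consists of
\begin{itemize}
\item its \emph{phase}, which is $0$ if $g=0$, and otherwise is the element of $\{1,2,3\}$ congruent to $g$ modulo $3$;
\item the clock state $\sigma_g$ and the inner state of $e$;
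\item its \emph{profile} $\Pi(e)$, the family that contains, for each path ending at $e$ in the inner circuit, the set of inner states on that path;
\item the sets $K(e)\subseteq K_g$ and $K^-(e)\subseteq K_{g-1}$ of external values read by the ancestors of $e$ in generations $g$ and $g-1$, respectively (empty for nonpositive generations).
\end{itemize}
In the inner circuit, the set of states of $\Delta_B(e)$ is the union of the members of $\Pi(e)$ that are disjoint from $B$. Hence the profile determines the flag.

Each component can be computed from the states of the inputs. By Lemma~\ref{lem:struct}(i), their phases and flags determine the phase of $e$ and show which inputs have generation $g$, generation $g-1$, or are external. The inner state follows from $C_{w-1}$ once $\sigma_g$ is known. The profile and the two sets are obtained by unions. The clock state is copied from the first input of generation $g$. If there is none and $g\ge1$, it is computed from the first flagged input $f$ of generation $g-1$, because $K^-(f)=K_{g-2}$ by Lemma~\ref{lem:struct}(ii).

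We use the same local rule on circuits of any width, except that a gate whose inputs show all three nonzero phases treats them all as sources. This defines $C_w$. In any circuit, counter $\nu$ leaves position $0$ only after collecting $\nu$ distinct values of ancestors. Property (a) therefore follows by induction.

\section{Proof of Tameness}
\label{app:tame}

Fix a circuit of width at most $w$. All bounds below may depend on $n$, $k$, $N$, and $w$, but not on the circuit, its source values, or $\Theta$.

The \emph{boundary} of a set $E$ of gates consists of the values of their external inputs and the states of their other inputs outside $E$.

\begin{lemma}
\label{lem:one}
If $E$ lies in one generation and its boundary has at most $c$ elements, then the number of states in $E$ is bounded in terms of $c$.
\end{lemma}

\begin{IEEEproof}
Let $B'$ be the set of inner states of the inputs from outside $E$. Then $|B'|\le c$, and $B'$ covers each $e\in E$ in its inner circuit. If $e$ is not flagged, Lemma~\ref{lem:expr} gives its inner state as an expression of depth at most $M_{w-1}(c)$ in $B'$. A flagged gate reads no flagged gate of its own generation, so one more level suffices for it. Hence $E$ has a bounded number of inner states.

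The profile of $e$ is determined by two kinds of data: the sets of inner states on paths to $e$ inside $E$, and, for each boundary element, the sets on those paths whose first gate reads that element. Both have a bounded number of possibilities. The sets $K(e)$ and $K^-(e)$ are unions of sets determined by boundary elements. The phase and the clock state are constant on $E$.
\end{IEEEproof}

Call $g$ a \emph{$\nu$-tick} if counter $\nu$ advances in the update with $K_g$, that is, between $\sigma_{g+1}$ and $\sigma_{g+2}$. An interval of generations without $\nu$-ticks reads fewer than $\nu$ external values. If $g'<g''$ are consecutive $\nu$-ticks, the generations in $(g',g'']$ read at least $\nu$ external values.

\begin{lemma}
\label{lem:many}
Let $I$ be an interval of positive generations, and let $I'$ be $I$ without its first element. If $\Lambda=\bigcup_{g\in I}K_g$ has $c$ elements, then the total number of states in the generations of $I'$ is bounded in terms of $c$.
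\end{lemma}

\begin{IEEEproof}
We use induction on $c$.

\emph{Step 1: single generations and clock states.}
Let $g\in I'$. Apply Lemma~\ref{lem:struct}(iii) to generation $g-1$. The set $E$ has a boundary of size at most $w+c$, so $L\cup E$ has a bounded number of states by Lemma~\ref{lem:one}. Thus generation $g$ has a bounded boundary, and so a bounded number of states.

The clock states in $I'$ arise from the first of them by updates with subsets of $\Lambda$. For $\nu\le c$, the set $Q_\nu$ is a subset of $\Lambda$, possibly joined with its starting set. These counters therefore have a bounded number of states. A counter with $\nu>c$ advances at most once. It can do so only at one of the at most $c$ updates that enlarge the union of the sets used so far. All these counters are thus determined by that union and by the unions of the sets used after each of those updates. Hence the number of clock states in $I'$ is bounded.

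Each inner circuit in $I'$ has a bounded number of values. By property (a) of $C_{w-1}$, it follows that the sets $\Theta\cup\Gamma(e)$ that occur in $I'$ form a family of bounded size.

\emph{Step 2: blocks.}
Cut $I$ into \emph{blocks} after each $c$-tick. If $c=0$, each block is a single generation. If $c>0$, a block without its last generation reads fewer than $c$ external values. By the induction hypothesis and Step~1, the part of each block in $I'$ has a bounded number of states.

\emph{Step 3: a single stripe.}
Fix $\omega$. For $g\in I$, let
\[
W_g=\sum_{z\in\Lambda}z(\omega)+\sum_{e:\,g(e)=g}z(e)(\omega).
\]
By Lemma~\ref{lem:struct}(i), $W_{g+1}\subseteq W_g$. So these subspaces take at most $k+1$ distinct values.

Suppose that $g'<g''<g'''$ are consecutive $c$-ticks in $I$ and that counter $c$ has position $3\omega_{w,c}$ in $\sigma_{g'+2}$. If $g'''+2\in I$, call this generation a \emph{reset}. Then $\omega$ is selected by the clock in all generations from $g'+2$ to $g'''+2$, so their gates store the full sum of their inputs on this stripe. The generations in $(g'',g''']$ lie in this range and read all of $\Lambda$. By Lemma~\ref{lem:struct}(ii), their gates are ancestors of every gate $e$ of the reset. Thus $z(e)(\omega)$ contains $W_{g'''}$, and consequently
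\[
z(e)(\omega)=W_{g'''}.
\]

Resets recur every $3(N_c+1)$ ticks. Hence only a bounded number of blocks lie before the first reset, between two consecutive resets, or after the last one. If there is no reset, $I$ has a bounded number of blocks. By Step~2 and Lemma~\ref{lem:expr}, the subspaces from one reset up to the next, or up to the end of $I$, are expressions of bounded depth in $W_{g'''}$ and the $z(\omega)$, $z\in\Lambda$. The operations here are the $p_o$ and sums. There are at most $k+1$ choices for $W_{g'''}$. Therefore the number of subspaces $z(e)(\omega)$ in $I'$ is at most a bounded number $M$ that does not depend on $\omega$.

\emph{Step 4: all stripes.}
Take as \emph{base values} the elements of $\Lambda$ and the values of the first generation in $I'$. Their number is bounded, and all later gates in $I'$ are computed from them. By Step~3 and Lemma~\ref{lem:expr}, each $z(e)(\omega)$ is an expression of depth at most $M$ in the base values at $\omega$.

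Call two stripes equivalent if they belong to the same sets $\Theta\cup\Gamma(e)$ in $I'$ and satisfy the same equalities between expressions of depth at most $M+1$. There is a bounded number of classes. We claim that, on each class, each gate is given by a single expression of depth at most $M$. If this holds for the inputs of a gate, the gate has such an expression of depth at most $M+1$. At one stripe of the class it equals an expression of depth at most $M$, and this equality holds throughout the class. The claim follows by induction. Hence the number of values in $I'$ is bounded.

By Step~1 and Lemma~\ref{lem:expr}, every inner state in $I'$ is an expression of bounded depth in these values, in $\Lambda$, and in the boundedly many values read from the first generation of $I$. The operations are indexed by $o$ and a clock state, so their number is bounded too. This bounds the number of inner states, and thus the number of profiles. Finally, $K(e)$ and $K^-(e)$ are subsets of $\Lambda$.
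\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:control}(b)]
Let $B$ cover the output, put $b=|B|$, and let $\Delta$ be the set $\Delta_B$ of the output. All bounds are now in terms of $b$. Every input of a gate in $\Delta$ lies in $\Delta$ or has its state in $B$.

By Lemma~\ref{lem:one}, the part of $\Delta$ in generation $0$ has a bounded number of states. Hence the gates of $\Delta$ read at most $c$ external values, for a bounded $c$. If $\Delta$ meets no positive generation, we are done. Otherwise let $g_0$ be the first one that it meets. By Lemma~\ref{lem:struct}(i), it meets every generation from $g_0$ to $h$.

Put $\nu=\max\{b,c+1\}$, so that $N_\nu\ge b$. We claim that counter $\nu$ advances fewer than $3(b+1)$ times along $\sigma_{g_0},\ldots,\sigma_h$. Otherwise its first $3(b+1)$ new positions are distinct. At most $b$ positions occur in states of $B$, so three consecutive ones do not. Let $g'<g''<g'''$ be the ticks that produce them. No gate in generations $g'+2$ to $g'''+2$ has its state in $B$. Since $\Delta$ meets generation $g'''+2$, Lemma~\ref{lem:struct}(ii) shows that it contains all gates of the generations in $(g'',g''']$. These gates read at least $\nu>c$ external values, a contradiction.

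Remove from $[g_0,h]$ the $\nu$-ticks and the generations $h-1$ and $h$. By the claim, a bounded number of generations is removed. What remains is a bounded number of intervals, each of which reads fewer than $\nu$ external values. Call a generation \emph{exceptional} if it was removed or is the first of one of these intervals. By Lemma~\ref{lem:many}, the other generations have a bounded number of states in total.

Treat the exceptional generations in increasing order. The boundary of the part of $\Delta$ in generation $g$ consists of at most $c$ external values, states in $B$, and states of $\Delta$ in generation $g-1$. The number of the latter has already been bounded, so Lemma~\ref{lem:one} applies. After a bounded number of such steps, we obtain a bound $M_w(b)$ on the number of states in $\Delta$, which we may take to be nondecreasing.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:undirected}}
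\label{app:undirected}

Give each server a finite set of letters, and let two letters commute if their servers are distinct and nonadjacent. A \emph{trace} is a word up to these commutations. For $J\subseteq[n]$, let $\partial_Ju$ be the smallest prefix of the trace $u$ that contains all letters of the servers in $J$. We use the following form of Zielonka's theorem.

\begin{lemma}[Cori, M\'etivier, and Zielonka \cite{CMZ}]
\label{lem:cmz}
For every homomorphism $\eta$ from the traces to a finite monoid, there is a map $\varphi$ from the traces to a finite set such that
\begin{itemize}
\item $\varphi(u)$ determines $\eta(u)$;
\item for given $J$ and $J'$, the values $\varphi(\partial_Ju)$ and $\varphi(\partial_{J'}u)$ determine $\varphi(\partial_{J\cup J'}u)$;
\item a letter $a$ of server $j$ and $\varphi(\partial_{A_j\cup\{j\}}u)$ determine $\varphi(\partial_{\{j\}}(ua))$.
\end{itemize}
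\end{lemma}

Describe the contents by a coding matrix $X$ with $k$ columns and $\lambda_j$ rows for server $j$. A repair of $j$ with coefficient matrix $\gamma$ multiplies $X$ by a matrix $T_j(\gamma)$. These matrices commute for distinct nonadjacent servers.

Let the rows of the initial matrix $X_0$ span the subspaces $y_j$ of Proposition~\ref{prop:generic}, and let $F_0$ be a finite field containing its entries. Let $\xi$ be the exterior product of the columns of $X_0$, and write $P_j(\gamma)=\bigwedge^kT_j(\gamma)$. The entries of $P_j(\gamma)$ have degree at most $k$ in $\gamma$. A sequence of repairs leaves rank $k$ exactly when the product of its matrices $P_j(\gamma)$ does not annihilate $\xi$. By Proposition~\ref{prop:generic}, this holds for every sequence if each repair has its own indeterminates.

Choose finite fields $F_0\subseteq\cdots\subseteq F_n$ such that $|F_i|$ exceeds $k$ times the number of subspaces $\Phi$ of the dual exterior power that are defined over $F_{i-1}$. For each subspace $U$ of the exterior power over $F_i$, there is then a matrix $\gamma_i(U)$ over $F_i$ with the following property: for every such $\Phi$, if the pairing of $\Phi$ with $P_i(\gamma)U$ is not identically zero in $\gamma$, then it is nonzero at $\gamma_i(U)$. Indeed, it suffices to avoid the zeros of one nonzero polynomial of degree less than $|F_i|$.

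The letters of server $j$ are the pairs $(j,\gamma)$ with $\gamma$ over $F_j$. For a trace $u$, replace the coefficients of every repair of a server above $i$ by new indeterminates, and apply the resulting product to $\xi$. Let $U_i(u)$ be the $F_i$-span of the coefficients of this polynomial vector. The letters act on the finite set of tuples $(U_1,\ldots,U_n,X)$, and this action respects the commutations. Apply Lemma~\ref{lem:cmz} to it.

At a repair of server $i$ that follows the trace $u$, use the coefficients $\gamma_i(U_i(u'))$, where $u'=\partial_{A_i\cup\{i\}}u$. To see that the rank is preserved, fix a sequence of repairs and start with indeterminates everywhere. Substitute the chosen coefficients for server $1$ in chronological order, then for server $2$, and so on.

When a repair $a$ of server $i$ is treated, write the sequence as the trace $u'av$, with $u'$ as above. All earlier repairs of $i$ lie in $u'$. The coefficients in $v$ are therefore indeterminates or elements of $F_{i-1}$. Let $\Phi$ be spanned by the coefficients of the rows of the product for $v$. It is defined over $F_{i-1}$. The three factors have disjoint indeterminates, so the whole product is nonzero on $\xi$ exactly when $\Phi$ pairs nontrivially with $P_i(\gamma)U_i(u')$. The substitution preserves this condition. Hence the final rank is $k$.

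It remains to implement this choice with fixed rules. Server $j$ stores the label $\varphi(\partial_{\{j\}}u)$ and its $\lambda_j$ symbols over $F_n$. A newcomer uses only the contents of its neighbors. If no neighbor has been repaired since the last repair of $j$, it reproduces the same content, and we omit this repair from $u$. In every other case
\[
\partial_{A_j\cup\{j\}}u=\partial_{A_j}u,
\]
so the labels of the neighbors determine both the coefficients and the new label. All labels together determine $\varphi(u)$, and hence $X$, which allows decoding.

Finally, let $|F_n|=2^{m_0}$ and store $m/m_0$ independent vectors of $F_n^k$ under the same labels. Then $r=km$ and $t_j\le\lambda_jm+c$, where $c$ is the length of a label. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{Maz} A.~Mazumdar, ``Storage capacity of repairable networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

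\bibitem{SD} K.~Shanmugam and A.~G. Dimakis, ``Bounding multiple unicasts through index coding and locally repairable codes,'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{AK} F.~Arbabjolfaei and Y.-H. Kim, ``Three stories on a two-sided coin: Index coding, locally recoverable distributed storage, and guessing games on graphs,'' arXiv:1511.01050, 2015.

\bibitem{DGGW} Z.~Dvir, S.~Gopi, Y.~Gu, and A.~Wigderson, ``Spanoids---an abstraction of spanning structures, and a barrier for LCCs,'' arXiv:1809.10372, 2018.

\bibitem{Tian} C.~Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, 2014.

\bibitem{DGWWR} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{AW} I.~Ahmad and C.-C. Wang, ``When can intelligent helper node selection improve the performance of distributed storage networks?'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

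\bibitem{Ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{HJVX} T.~Ho, S.~Jaggi, S.~Vyetrenko, and L.~Xia, ``Universal and robust distributed network codes,'' in \emph{Proc. IEEE INFOCOM}, 2011.

\bibitem{Wu} Y.~Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~28, 2010.

\bibitem{HLS} Y.~Hu, P.~P.~C. Lee, and K.~W. Shum, ``Analysis and construction of functional regenerating codes with uncoded repair for distributed storage systems,'' arXiv:1208.2787, 2012.

\bibitem{GS1} M.~Gao and K.~W. Shum, ``Regenerating codes with minimal disk I/O cost achieving optimal tradeoff between storage and repair bandwidth,'' arXiv:2601.09300, 2026.

\bibitem{GS2} M.~Gao and K.~W. Shum, ``Access-optimal functional-repair regenerating codes,'' arXiv:2612.12948, 2026.

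\bibitem{Hol} H.~D.~L. Hollmann, ``Storage codes---coding rate and repair locality,'' arXiv:1301.4300, 2013.

\bibitem{Survey} A.~G. Dimakis, K.~Ramchandran, Y.~Wu, and C.~Suh, ``A survey on network codes for distributed storage,'' \emph{Proc. IEEE}, vol.~99, 2011.

\bibitem{CWJ} P.~A. Chou, Y.~Wu, and K.~Jain, ``Practical network coding,'' in \emph{Proc. Allerton Conf.}, 2003.

\bibitem{LYC} S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{IL} A.~Israeli and M.~Li, ``Bounded time-stamps,'' \emph{Distributed Computing}, vol.~6, 1993.

\bibitem{Zie} W.~Zielonka, ``Notes on finite asynchronous automata,'' \emph{RAIRO Theor. Inform. Appl.}, vol.~21, 1987.

\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Alon} N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008.

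\bibitem{CMZ} R.~Cori, Y.~M\'etivier, and W.~Zielonka, ``Asynchronous mappings and asynchronous cellular automata,'' \emph{Information and Computation}, vol.~106, 1993.

\end{thebibliography}

\end{document}
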